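# Markov chain models with a rational inverse: beyond the unbranched chain

Claude

*Autonomous unpublished manuscript*

**Abstract.** A phase-type distribution with $N$ exponentials has $2N-1$ parameters, so it can determine at most $2N-1$ transition rates. Radulescu et al. proved that the $2N-1$ rates of the unbranched chain are rational functions of these parameters, and conjectured that no other model has this property. We disprove the conjecture. For every $N\ge 6776$ we construct another model with a rational inverse, together with a recursive algorithm that computes it. Moreover, every finite directed graph occurs as an induced subgraph of such a model. We also prove that the conjecture does hold for inductively strongly connected models, which include all models with reversible transitions.

**Keywords:** Markov chains, phase-type distribution, inverse problem, birational maps, global identifiability.

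## 1 Introduction

Experiments on promoters, enzymes and ion channels often record the times of a single kind of event, while the states visited between events remain hidden. If the hidden dynamics is a finite Markov chain, the waiting time has a phase-type distribution. Different chains can produce the same distribution [8], even when the transition graph is fixed. The number of complex rate vectors compatible with a generic distribution is called the *degree* of the model. Degree one means that the rates are given by rational formulas.

Radulescu, Grigoriev, Seiss, Douaihy, Lagha and Bertrand [9] studied models with $N$ hidden states and $2N-1$ rates. The main theorem of their Section 4 states that the unbranched chain has degree one for every $N$. They closed that section by conjecturing that every other model has larger degree. Their computations confirm this for $N=3$.

The same problem arises for linear compartmental models with input, output and leak in one compartment. There the chain is called the catenary model. Its global identifiability goes back to Cobelli, Lepschy and Romanin Jacur [2], who also found the degree $(N-1)!$ of the star. Gross, Meshkat and Shiu [3] computed the degree of the cycle. Finiteness of the degree is known for inductively strongly connected graphs [7], and tree models are treated in [1]. The survey [6, Question 5.3] asks which models are globally identifiable. The catenary model is the only family in its Table 4 whose parameters all have this property.

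Here we show that rational inversion extends far beyond the chain. There is another model of degree one for every $N\geq 6776$, and no induced subgraph is forbidden in such models (Theorem 11). In the opposite direction, the chain is the only inductively strongly connected model of degree one (Theorem 14).

The construction starts from a small graph, the comb, whose parameters can be read from the leading coefficients of a few polynomials. Each tooth of the comb saves one arc relative to the required average of two arcs per state. We surround the comb by a graph that makes these coefficients observable, at the price of a fixed number of additional arcs. With nine teeth the two counts cancel.

The paper is organized as follows. Sections 2 and 3 formulate the direct and inverse problems. Section 4 gives the general construction and its inversion algorithm. Section 5 applies it to combs. Section 6 treats inductively strongly connected models.

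## 2 Direct problem

### 2.1 Models and their distributions

Put $N=n+1$. A *model* is a strongly connected directed graph on the states $0,1,\dots,n$ with exactly $2n$ arcs, without loops or multiple arcs. Each arc $u\to v$ carries a rate $L_{uv}$. One more rate $\kappa$ leads from $0$ to the observed state, after which the process restarts at $0$. This is the setting of [9], whose state $N$ is our state $0$. The unbranched chain is $0\rightleftarrows1\rightleftarrows\dots\rightleftarrows n$.

Let $L$ be the generator restricted to $0,\dots,n$. Row $0$ sums to $-\kappa$ and the other rows sum to zero. For a set $S$ of states, let $L_S$ be the principal submatrix on $S$, and write
$$\chi(S)=\det(zI-L_S),\qquad X(v)=z-L_{vv},\qquad D=\det(zI-L).$$
Let $(\sigma_0,\dots,\sigma_n)$ be row $0$ of the adjugate of $zI-L$. We call $\sigma_v$ the *numerator* at $v$. In particular $\sigma_0=\chi(\{1,\dots,n\})$.

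For distinct eigenvalues, the survival function is $\sum_i A_ie^{\lambda_it}$, and the density has Laplace transform
$$\kappa\,\frac{\sigma_0(z)}{D(z)}=-\sum_{i=1}^N\frac{A_i\lambda_i}{z-\lambda_i}.$$
Thus $D=\prod_i(z-\lambda_i)$, $\kappa=-\sum_iA_i\lambda_i$ and $\sigma_0$ are rational in the $A_i,\lambda_i$. Conversely, $D$ and $\sigma_0$ determine the distribution, because the transform equals $1$ at $z=0$. As in [9], we allow complex parameter values.

### 2.2 Equations for the numerators

The definition of the adjugate gives
$$X(v)\sigma_v=\sum_{u\to v}L_{uv}\sigma_u\quad(v\ne0),\qquad D=X(0)\sigma_0-R,\quad R=\sum_{u\to0}L_{u0}\sigma_u. \tag{1}$$
Expanding the cofactors gives the usual path formula
$$\sigma_v=\sum_{\mathsf p}\Big(\prod_{(u,u')\in \mathsf p}L_{uu'}\Big)\,\chi(\text{states not on }\mathsf p), \tag{2}$$
where $\mathsf p$ runs over the simple paths from $0$ to $v$. In particular $\deg R<n=\deg\sigma_0$.

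## 3 Inverse problem

### 3.1 Degree and normalized parameters

Let $F$ be the field generated over $\mathbb Q$ by the $2n+1$ rates, regarded as indeterminates. Let $K\subset F$ be generated by the coefficients of $D$ and $\sigma_0$. The *degree* of the model is $[F:K]$. When finite, it is the number of complex solutions of the inverse problem for generic data.

Elements of $K$ and of $K(z)$ will be called *known*. A model has degree one exactly when all its rates are known.

The next lemma is the rescaling used by Meshkat and Sullivant [7].

**Lemma 1.** *Fix a spanning tree directed away from $0$. There is a diagonal matrix $\Delta$ such that $L'=\Delta L\Delta^{-1}$ has entry $1$ on every tree arc. The $2n+1$ entries of $L'$ on the diagonal and on the other arcs are algebraically independent and generate $F$.*

*Proof.* Let $\Delta_v$ be the product of the rates on the tree path to $v$, with $\Delta_0=1$. The zero row sums of $L$ give $\sum_uL'_{vu}\Delta_u=0$ for $v\neq0$. This linear system for $\Delta_1,\dots,\Delta_n$ has determinant $\pm\sigma_0(0)$, which is nonzero because every state leads to $0$. Hence $\Delta$ and $L$ are rational in $L'$. Independence follows because $F$ has transcendence degree $2n+1$. ∎

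This change preserves $D$ and $\sigma_0$. From now on $L$ denotes the normalized matrix, and all numerators refer to it. Equations (1) and (2) remain valid.

### 3.2 Blocks and coprime numerators

A *block* of size $r$ is an induced chain $v_1\rightleftarrows\dots\rightleftarrows v_r$ whose forward arcs $v_j\to v_{j+1}$ have entry $1$. Its polynomials are
$$Q=\chi(\{v_1,\dots,v_r\}),\qquad E=\chi(\{v_1,\dots,v_{r-1}\}).$$
Part (a) below is the inversion of the chain [2, 9], in its classical continued fraction form.

**Lemma 2.** *(a) If $Q$ and $E$ are known, then all entries of the block are known. The same holds with $\chi(\{v_2,\dots,v_r\})$ in place of $E$.*

*(b) Suppose that the block does not contain $0$ and is entered only at $v_1$ and $v_r$. Let $\varphi$ and $\varphi'$ be the sums of $L_{uv}\sigma_u$ over the outside arcs entering $v_1$ and $v_r$, with $\varphi'=0$ if $r=1$. Then $Q\sigma_{v_r}=\varphi+E\varphi'$.*

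*Proof.* The polynomials $\chi_j=\chi(\{v_1,\dots,v_j\})$ satisfy
$$\chi_j=X(v_j)\chi_{j-1}-L_{v_jv_{j-1}}\chi_{j-2}.$$
Successive Euclidean divisions give (a), and the same argument works from the other end. Part (b) follows from (1), since the entries $(1,r)$ and $(r,r)$ of the resolvent of the block are $1/Q$ and $E/Q$. ∎

**Lemma 3.** *Let $S$ be a set of states, $u\notin S$ and $v\in S$. Put $\mathbf b=(L_{uw})_{w\in S}$. Suppose that, inside $S$, every state can be reached from the support of $\mathbf b$ and can reach $v$. Then component $v$ of $\mathbf b(zI-L_S)^{-1}$ has reduced denominator $\chi(S)$.*

*Proof.* The conclusion is invariant under diagonal similarity, so we may take all nonzero entries to be independent. By Lin's theorem [5], a system with independent entries and nonzero diagonal is controllable if every state is accessible from the input. Applied to our system and to its transpose, it gives controllability and observability. The transfer function of a controllable and observable scalar system has no cancellation [4]. ∎

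All series below are expansions at $z=\infty$. The *first $J$ coefficients* of a series start from its leading coefficient. If they are known for two series, they are known for the product and the quotient.

## 4 Solution of the inverse problem for completed cores

### 4.1 Cores

**Definition 4.** A *core* consists of a directed graph on a set $\Gamma$ of $d$ states, together with an additional source $o$ that has arcs into $\Gamma$. Every state must have a unique shortest path from $o$, and a distinguished state $c^*\in\Gamma$ must be reachable from every state.

We put $1$ on the arcs of these shortest paths, and indeterminates on the other arcs and on the diagonal of $\Gamma$. Define $\sigma_o=\chi(\Gamma)$, and define $\sigma_v$ for $v\in\Gamma$ by (1). By (2), $\sigma_v$ is monic of degree $d-\operatorname{dist}(o,v)$.

The core comes with $k\ge2$ *channels*. Channel $s$ has a length $J_s\geq1$ and a nonempty set of states of $\Gamma$, called its *taps*. These sets are disjoint. Each tap $v$ has a new indeterminate $\gamma_v$ and an integer *shift* $0\le\ell_v<J_s$.

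Let $\pi_v$ be monic polynomials, not involving the indeterminates above, such that $\deg(\pi_v\sigma_v)+\ell_v$ has the same value $\mu_s$ for all taps of channel $s$. The *output* of that channel is the list of coefficients of $z^{\mu_s},\dots,z^{\mu_s-J_s+1}$ in
$$\sum_{v\text{ in channel }s}\gamma_v\pi_v\sigma_v .$$

The core is *readable* if, for every such choice of the $\pi_v$, all its indeterminates, including the $\gamma_v$, are rational functions over $\mathbb Q$ of the outputs and of the coefficients of the $\pi_v$. It is *balanced* if
$$\#\text{arcs}+\#\text{taps}=J_1+\dots+J_k=2d-2k, \tag{3}$$
where the arcs leaving $o$ are counted.

### 4.2 Completion of a core

Fix a balanced readable core. Put
$$e_j=2^{k+1-j}d\quad(0\le j\le k+1),\qquad m_s=e_s+J_s+1\quad(1\le s\le k).$$
Since $J_s<2d\le e_s$, we have $e_0\ge m_1>\dots>m_k$. We add state $0$ and three further parts to the core.

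**The head.** This is a sequence of blocks $B_1,\dots,B_t$. It begins with $m_1$ blocks of size one, forming *segment $1$*, followed by one block of size $m_1$, called *buffer $1$*. Next come $m_2$ blocks of size one and one block of size $m_2$, and so on. It ends with segment $k$; there is no buffer $k$. By (3),
$$t=\sum_{s=1}^k m_s+k-1=(e_0-2d)+(2d-2k)+k+(k-1)=e_0-1. \tag{4}$$

Let $r_i$ be the size of $B_i$, and let $Q_i,E_i$ be its polynomials. Put $h=\sum_i r_i$ and $B_0=\{0\}$. Denote by $a_s$ the first index of segment $s$, and by $b_s=a_s+m_s$ the index of buffer $s$.

For each $i\ge1$, add an arc with entry $\beta_i$ from the last state of $B_i$ to the first state of $B_{i-r_i}$. Thus a block of size one returns to the preceding block, and buffer $s$ returns to $B_{a_s}$.

**The funnel.** This is a sequence of blocks $C_0,\dots,C_{k+1}$ of sizes $e_0,\dots,e_{k+1}$. The last state of $C_{k+1}$ is the source $o$. The last state of $C_j$ receives an arc with entry $\theta_j$. This arc comes from the last state of $C_{j+1}$ if $j\le k$, and from $c^*$ if $j=k+1$.

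Join the consecutive members of $B_0,B_1,\dots,B_t,C_0,\dots,C_{k+1}$ by an arc from the last state of one to the first state of the next. These arcs, the forward arcs in the blocks and the shortest paths in the core form the tree of Lemma 1.

**The ports.** Add the following arcs.

| From | To | Entry |
|---|---|---|
| last state of $C_0$ | $0$ | $\alpha_0$ |
| last state of $C_s$, $1\le s\le k$ | $B_{a_s}$ | $\alpha_s$ |
| $o$ | last state of buffer $s$, $1\le s<k$ | $\eta_s$ |
| tap $v$ of channel $s$ | $B_{a_s+j_v}$ | $\gamma_v$ |

Here $j_v=m_s-1-\ell_v-\deg\sigma_v$, so $0<j_v<m_s$.

The resulting graph is the *completion* of the core. It is strongly connected, and
$$n=h+\sum_{j=0}^{k+1}e_j+d=h+2e_0. \tag{5}$$
A block of size $r$ in the head or funnel accounts for $2r$ arcs: its $2r-2$ internal arcs, the joining arc entering it, and one arc $\beta_i$ or $\theta_j$. The first three rows of the table contribute $2k$ arcs. By (3), the core and the ports together therefore contribute $2d$ arcs. The total is $2n$, so the completion is a model.

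Let $\tau_i$ and $P_j$ be the numerators at the last states of $B_i$ and $C_j$. There is only one simple path from $0$ to the last state of $C_j$. By (2), $P_j$ is the characteristic polynomial of all states after $C_j$, including $\Gamma$. It is monic of degree $e_j$. In particular $P_{k+1}=\chi(\Gamma)$, so the numerators of the core in the completion are those of Definition 4.

### 4.3 Equations of the head

Lemma 2(b) and (1) give
$$Q_i\tau_i=\tau_{i-1}+\sum_{l:\ l-r_l=i}\beta_l\tau_l+\iota_i\quad(1\le i\le t),\qquad R=\beta_1\tau_1+\iota_0. \tag{6}$$
Here $\tau_0=\sigma_0$, and the polynomials $\iota_i$ collect the ports. These contribute $\alpha_0P_0$ to $\iota_0$, $\alpha_sP_s$ to $\iota_{a_s}$, $\gamma_v\sigma_v$ to $\iota_{a_s+j_v}$, and $\eta_sE_{b_s}\sigma_o$ to $\iota_{b_s}$.

Let $g_i$ be $\beta_1$ times the entry of $(zI-L_{\rm head})^{-1}$ whose row is the first state of $B_i$ and whose column is the state of $B_1$. Put $g_0=1$ and $g_{t+1}=0$. Each block is left only from its last state, so
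$$Q_ig_i=g_{i+1}+\beta_ig_{i-r_i}\qquad(1\le i\le t). \tag{7}$$
Within the head, the shortest path from the first state of $B_i$ to $0$ is unique and has $i$ arcs. Expanding the resolvent shows that $g_i$ has exact order $z^{-i}$ for $i\le t$.

Multiply the first equation of (6) by $g_i$, sum over $i$, and use (7). After cancellation we obtain $\beta_1\tau_1=\tau_0g_1+\sum_{i\geq1}\iota_ig_i$. Hence
$$W:=R-\sigma_0g_1=\sum_{i=0}^t\iota_ig_i. \tag{8}$$

We now rewrite this sum. Iterating (7) within segment $s$ gives
$$g_{a_s+j}=\pi_{s,j}\,g_{a_s}-\psi_{s,j}\,g_{a_s-1}\qquad(0\le j<m_s). \tag{9}$$
Here $\pi_{s,j}$ is monic of degree $j$, $\deg\psi_{s,j}<j$, and both polynomials depend only on the $Q_i$ and $\beta_i$. For the buffers, write
$$\eta_sE_{b_s}\sigma_o=\xi_sQ_{b_s}+\rho_s,\qquad \deg\xi_s<d,\quad\deg\rho_s<m_s, \tag{10}$$
and use $Q_{b_s}g_{b_s}=g_{a_{s+1}}+\beta_{b_s}g_{a_s}$. Then (8) becomes
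$$W=V_0+\sum_{s=1}^kV_s\,g_{a_s}+\sum_{s=1}^{k-1}Y_s\,g_{b_s}, \tag{11}$$
where
$$
\begin{aligned}
V_0&=\alpha_0P_0-T_1, & V_s&=\sum_v\gamma_v\pi_{s,j_v}\sigma_v+\alpha_sP_s+\beta_{b_s}\xi_s+\xi_{s-1},\\
Y_s&=\rho_s-T_{s+1}, & T_s&=\sum_v\gamma_v\psi_{s,j_v}\sigma_v .
\end{aligned}\tag{12}
$$
The sums run over the taps of channel $s$, and terms containing $\xi_0$ or $\xi_k$ are omitted. For $s\ge1$, the polynomials $T_s,V_s,Y_s$ have degree less than $m_s$. Also $\deg V_0=e_0$. Consequently
$$W=O(z^{e_0}). \tag{13}$$

### 4.4 Recovering the parameters

The following four lemmas are the four stages of the inversion algorithm.

**Lemma 5.** *The entry $L_{00}$, all $Q_i$ and $\beta_i$, and $W$ are known.*

*Proof.* Dividing $D$ by $\sigma_0$ gives $L_{00}$ and $R$, by (1). Define
$$f_0=1,\qquad f_1=R/\sigma_0,\qquad f_{i+1}=Q_if_i-\beta_if_{i-r_i}\quad(1\le i\le t).$$
By (7), the differences $f_i-g_i$ obey the same recurrence, with initial values $0$ and $W/\sigma_0$. Each is therefore $W/\sigma_0$ times a polynomial of degree at most $h$. By (4), (5) and (13),
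$$f_i-g_i=O(z^{h+e_0-n})=O(z^{-t-1})\qquad(i\le t+1).$$
Thus $f_i$ has exact order $z^{-i}$ for $i\le t$, and $f_{t+1}=O(z^{-t-1})$. It follows that
$$\frac{f_{i-r_i}}{f_i}=\frac{Q_i}{\beta_i}+O(z^{-1})\qquad(1\le i\le t).$$
If $f_0,\dots,f_i$ are known, the polynomial part of this quotient gives $\beta_i$ and the monic polynomial $Q_i$. Then $f_{i+1}$ is known. By induction, all $Q_i$ and $\beta_i$ are known.

The linear system (7) is nonsingular, since its determinant has the same leading term as $\prod_iQ_i$. So the $g_i$ are known, and $W=R-\sigma_0g_1$ is known. ∎

**Lemma 6.** *All the polynomials $V_s$ and $Y_s$ are known.*

*Proof.* Consider the $F$-vector space
$$\mathcal M=\Big(\sum_{i=0}^tF[z]\,g_i\Big)\Big/F[z].$$
Repeated use of (7) lowers the degrees of the polynomial coefficients, so $\mathcal M$ is spanned by the $z^jg_i$ with $0\le j<r_i$. By (9) and $m_{s+1}<m_s$, it is then spanned by the $h$ elements
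$$z^jg_{a_s}\quad(1\le s\le k),\qquad z^jg_{b_s}\quad(1\le s<k),\qquad 0\le j<m_s .$$

Lemma 3, applied to the head, shows that the reduced denominator of $g_1$ has degree $h$. The polynomial multiples of $g_1$ therefore span a subspace of $\mathcal M$ of dimension $h$. Hence the displayed elements are a basis.

Consequently (11), with the stated degree bounds, is a linear system with a unique solution for the coefficients of the $V_s$ and $Y_s$. By Lemma 5 the system is defined over $K$, and so is its solution. ∎

**Lemma 7.** *All entries of the core, the head and the ports are known, as are $P_0,\dots,P_{k+1}$.*

*Proof.* In the formula for $V_s$ in (12), every term outside the sum over taps has degree at most $e_s$. The coefficients of $z^{m_s-1},\dots,z^{e_s+1}$ in $V_s$ are therefore exactly the output of channel $s$, for the known polynomials $\pi_v=\pi_{s,j_v}$. Readability gives all entries of the core and all $\gamma_v$. Hence $\sigma_o=P_{k+1}$, all numerators of the core and all $T_s$ are known.

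Next, $\rho_s=Y_s+T_{s+1}$ is known. The polynomials $\sigma_o$ and $Q_{b_s}$ are coprime, because they are characteristic polynomials of disjoint sets of states with independent diagonal entries. Since $\deg E_{b_s}<\deg Q_{b_s}$, equation (10) determines $\eta_sE_{b_s}$ as the remainder of $\rho_s\sigma_o^{-1}$ modulo $Q_{b_s}$. This gives $\eta_s$, $E_{b_s}$ and $\xi_s$. Lemma 2(a) then gives the entries of every block of the head.

Finally, (12) gives $\alpha_sP_s$ for $0\le s\le k$. As $P_s$ is monic, both factors are known. ∎

**Lemma 8.** *All entries of the funnel are known.*

*Proof.* All $\iota_i$ are now known. The system (6) for $\tau_1,\dots,\tau_t$ has the transposed matrix of (7), so $P_{-1}:=\tau_t$ is known. So is $P_{k+2}:=\sigma_{c^*}$.

Let $\widetilde Q_j,\widetilde E_j$ be the polynomials of $C_j$. By Lemma 2(b),
$$\widetilde Q_jP_j=P_{j-1}+\theta_j\widetilde E_jP_{j+1}\qquad(0\le j\le k+1). \tag{14}$$
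Let $S$ be the set of states after $C_j$. It is entered only from the last state of $C_j$, and all its states are reachable from there. Within $S$, every state leads to the last state of $C_{j+1}$, or to $c^*$ if $j=k+1$. By (1) and Lemma 3, the quotient $P_{j+1}/P_j$ has reduced denominator $\chi(S)=P_j$. So $P_j$ and $P_{j+1}$ are coprime.

Since $\deg\widetilde E_j=e_j-1<\deg P_j$, reducing (14) modulo $P_j$ determines $\theta_j\widetilde E_j$. We obtain $\theta_j$ and $\widetilde E_j$, and then $\widetilde Q_j$ from (14). Lemma 2(a) completes the proof. ∎

Lemmas 5–8 recover every normalized parameter, and Lemma 1 recovers the rates. We have proved the following.

**Proposition 9.** *The completion of a balanced readable core is a model of degree one.*

## 5 Solution of the inverse problem for comb models

### 5.1 The comb

Let $\delta\ge9$ and $M=3\delta-1$. The *comb* has a spine $y_0,\dots,y_\delta$, with source $o=y_\delta$, and further states $w_0,\dots,w_\delta$ and $c_0,\dots,c_\delta$. The states $w_1,\dots,w_\delta$ are its *teeth*. The state $w_0$ is the first state of a block of size $M$, called the *tail*. Apart from those of the tail, the arcs are
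$$y_i\to w_i\to c_i\quad(0\le i\le\delta),\qquad y_i\to y_{i-1},\quad c_{i-1}\to c_i\quad(1\le i\le\delta).$$

Take $c^*=c_\delta$. The shortest paths from $o$ are unique and do not use the arcs $c_{i-1}\to c_i$, whose entries we call $\nu_i$. There are four channels.

| Channel | Taps | Shifts | Length |
|---|---|---|---|
| 1 | $y_0$ | $0$ | $M+1$ |
| 2 | $w_0$ | $0$ | $M$ |
| 3 | $w_1,\dots,w_\delta$ | $\ell_{w_i}=3(i-1)$ | $3\delta$ |
| 4 | $c_\delta$ | $0$ | $2\delta+2$ |

The comb has $d=3\delta+M+1$ states other than $o$, with $4\delta+2M$ arcs and $\delta+3$ taps. Therefore
$$\#\text{arcs}+\#\text{taps}=\sum_sJ_s=5\delta+2M+3,\qquad 2d-2k=6\delta+2M-6.$$
It is balanced when $\delta=9$.

### 5.2 Combs containing a prescribed graph

Let $H_0$ be a directed graph with $q$ vertices, without loops or multiple arcs. We first enlarge it to a graph $H$ in which every in-degree is $q+1$. Add a complete directed graph on $q+2$ new vertices, and use arcs from these vertices to raise every in-degree in $H_0$ to $q+1$. Then add a vertex $w_{-1}$ receiving arcs from all vertices of $H_0$ and from one of the new vertices. The graph $H$ has $p=2q+3$ vertices, all leading to $w_{-1}$, and contains $H_0$ as an induced subgraph.

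The *extended comb* consists of the comb, the graph $H$, a new state $c_{-1}$, and the arcs
$$w_0\to v\quad(v\in H),\qquad w_{-1}\to c_{-1}\to c_0.$$
Shortest paths are still unique. We call $\nu_0$ the entry of $c_{-1}\to c_0$. Channel 4 is lengthened to $2\delta+4$. Each vertex of $H$ becomes the only tap, with shift zero, of a new channel of length $q+3$.

Now $d=3\delta+M+2+p$ and $k=4+p$, so
$$\#\text{arcs}+\#\text{taps}=\sum_sJ_s=5\delta+2M+5+p(q+3),\qquad 2d-2k=6\delta+2M-4.$$
The extended comb is balanced when $\delta=9+p(q+3)$.

### 5.3 Reading the combs

**Lemma 10.** *The balanced comb and the balanced extended combs are readable.*

*Proof.* In this proof, "known" refers to the field generated by the outputs and the coefficients of the $\pi_v$. A channel with a single tap $v$ gives $\gamma_v$ and the first $J_s$ coefficients of $\sigma_v$. We begin with the comb.

*Spine and teeth.* Put $\omega_i=\sigma_{w_i}/\sigma_{y_0}$. By (1),
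$$\omega_i=X(y_0)\cdots X(y_{i-2})\,\frac{X(y_{i-1})}{X(w_i)}\qquad(1\le i\le\delta).$$
Channels 1 and 3 give the first $3\delta$ coefficients of $\sum_{i=1}^\delta\gamma_{w_i}\pi_{w_i}\omega_i$. The degrees of consecutive summands decrease by exactly three.

Suppose that the parameters in the first $i-1$ summands are known. Subtract these summands and divide by the known polynomial $\pi_{w_i}X(y_0)\cdots X(y_{i-2})$. Later summands do not affect the first three coefficients of the result, which are those of
$$\gamma\,\frac{z-x}{z-x'}=\gamma+\frac{\gamma(x'-x)}{z}+\frac{\gamma(x'-x)x'}{z^2}+\cdots .$$
Here $\gamma=\gamma_{w_i}$, and $x,x'$ are the diagonal entries at $y_{i-1},w_i$. The three coefficients give $\gamma$, then $x'$, then $x$. By induction, all these parameters and $\omega_1,\dots,\omega_\delta$ are known. Channels 1 and 2 also give the first $M$ coefficients of $\omega_0$.

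*The states $c_i$.* Put $\zeta_i=\sigma_{c_i}/\sigma_{y_0}$. By (1),
$$\frac{\omega_i}{\zeta_i}=X(c_i)-\nu_i\frac{\zeta_{i-1}}{\zeta_i},\qquad \frac{\zeta_{i-1}}{\zeta_i}=z^{-1}+O(z^{-2}), \tag{15}$$
where the last term of the first equation is absent for $i=0$. The first $2i+2$ coefficients of $\zeta_i$ therefore give $X(c_i)$ and, if $i>0$, also $\nu_i$ and the first $2i$ coefficients of $\zeta_{i-1}$. Channels 1 and 4 start this descending induction at $i=\delta$.

*The tail.* Let $U$ and $U'$ be the characteristic polynomials of the tail with and without $w_0$. By (2),
$$\sigma_{y_0}=ZU,\qquad\sigma_{w_0}=ZU',\qquad Z=\prod_{i=1}^\delta X(w_i)\prod_{i=0}^\delta X(c_i).$$
The polynomial $Z$ is now known. Since $\deg U=M$ and $\deg U'=M-1$, channels 1 and 2 determine $U$ and $U'$ completely. Lemma 2(a) gives the tail.

*The extended comb.* The step for the spine and teeth is unchanged. For $v\in H$, write
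$$\frac{\sigma_v}{\sigma_{w_0}}=\sum_{j\ge0}x_{v,j}z^{-j-1},\qquad x_{v,0}=1.$$
Since $M\ge q+3$, the new channels and channel 2 give $x_{v,j}$ for $j\le q+1$. Let $I(v)$ consist of $v$ and its $q+1$ predecessors in $H$. Equation (1) implies
$$x_{v,j+1}=\sum_{u\in I(v)}L_{uv}x_{u,j}\qquad(0\le j\le q+1).$$
The left sides are known too, because a channel of length $q+3$ also gives $x_{v,q+2}$. This is a square linear system for the $q+2$ entries $L_{uv}$. Its determinant is nonzero: when the off-diagonal entries of $H$ vanish, it becomes the Vandermonde determinant of the $L_{uu}$, $u\in I(v)$.

Hence all entries of $H$ are known, as are the first $M$ coefficients of $\omega_{-1}=\sigma_{w_{-1}}/\sigma_{y_0}$. The induction based on (15) now runs down to $i=-1$, using $2i+4$ coefficients of $\zeta_i$. The step for the tail is unchanged, except that $Z$ acquires the known factor $X(c_{-1})\chi(H)$. ∎

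Combining this lemma with Proposition 9, we reach our main result.

**Theorem 11.**

1. *For every $N\ge6776$ there is a model with $N$ hidden states and $2N-1$ rates that has degree one and is not the unbranched chain.*
2. *Every finite directed graph without loops or multiple arcs is an induced subgraph of a model of degree one.*

*For these models, a recursive algorithm expresses every rate as a rational function, with rational coefficients, of $A_1,\dots,A_{N-1},\lambda_1,\dots,\lambda_N$.*

*Proof.* For the comb with $\delta=9$ we have $M=26$, $d=54$, $k=4$, and
$$
\begin{aligned}
(J_1,\dots,J_4)&=(27,26,27,20),\\
(e_0,\dots,e_5)&=(1728,864,432,216,108,54),\\
(m_1,\dots,m_4)&=(892,459,244,129).
\end{aligned}
$$
The head has $h=2(892+459+244)+129=3319$ states. By (5), the completion has $N=1+3319+3456=6776$ states. It has degree one by Proposition 9 and Lemma 10. It contains irreversible arcs, so it is not the chain.

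To increase $N$ by one, attach a new state $0'$ by arcs $0'\rightleftarrows0$, with normalized entries $1$ and $\beta$, and move the exit and the restart to $0'$. The new data are the polynomials $X(0')D-\beta\sigma_0$ and $D$. One Euclidean division recovers $X(0')$, $\beta$ and $\sigma_0$, so the degree remains one. This proves part 1.

For part 2, complete the balanced extended comb. The completion adds no arc between states of $H_0$.

The algorithm is given by the proofs of Lemmas 5–8 and 10, followed by Lemma 1. Section 2.1 expresses its input in terms of the $A_i$ and $\lambda_i$, with $A_N=1-\sum_{i<N}A_i$. ∎

**Remark 12.** The algorithm succeeds outside a proper algebraic subset of the space of rates. Thus almost every positive rate vector of these models is determined by its phase-type distribution.

## 6 Inductively strongly connected models

A model is *inductively strongly connected* [7] if its states can be ordered, beginning with $0$, so that every initial set induces a strongly connected graph. Since there are $2n$ arcs, each new state brings exactly one incoming and one outgoing arc. A model whose transitions are all reversible is a tree, so it belongs to this class.

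The finiteness assertion in the next lemma is known for this class from [7]. We also need the inequality.

**Lemma 13.** *Let $G$ be obtained from a model $G'$ of finite degree by adding a state $v$ and arcs $u\to v\to u'$. Then $G$ has finite degree, at least equal to that of $G'$.*

*Proof.* Normalize the new arcs to have entries $1$ and $\varepsilon$. Primes on $D,R,\sigma_0$ refer to $G'$. Eliminating the new state from (1) gives
$$\frac R{\sigma_0}=\frac{R'}{\sigma_0'}+\frac{\varepsilon\,\varphi_1(z)}{X(v)-\varepsilon\,\varphi_2(z)},$$
where $\varphi_1,\varphi_2$ are rational functions depending only on $G'$. The function $\varphi_1$ is the product of the generating functions of walks from $0$ to $u$ and from $u'$ to $0$, with no intermediate visit to $0$. It is nonzero by strong connectivity.

Fix generic data for $G'$ and a generic number $\lambda$. Extend each solution for $G'$ by $L_{vv}=\lambda$ and $\varepsilon=0$. All these points have the same data $\big((z-\lambda)D',(z-\lambda)\sigma_0'\big)$.

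Near these data we can use the following local coordinates: $L_{00}$, the root of $\sigma_0$ near $\lambda$, the residue of $R/\sigma_0$ there, and the remaining part of the partial fraction expansion. On $\varepsilon=0$ the residue vanishes, while the other coordinates are $L_{vv}$ and the data of $G'$. The derivative of the residue with respect to $\varepsilon$ is $\varphi_1(\lambda)\ne0$.

The Jacobian is therefore block triangular and invertible at each of our points. By the inverse function theorem, all these solutions persist for nearby data. ∎

**Theorem 14.** *The unbranched chain is the only inductively strongly connected model of degree one.*

*Proof.* The chain has degree one by Lemma 2(a). For any other model in the class, Lemma 13 lets us pass to the first initial subgraph that is not an unbranched chain. This is a chain $0\rightleftarrows\dots\rightleftarrows l$ with added arcs $u\to v\to u'$, where $i=\min(u,u')<l$.

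After $i$ Euclidean divisions, we see that $K$ is generated by the $2i$ entries $L_{jj},L_{j+1,j}$ with $j<i$, together with the coefficients of
$$\chi(\{i,\dots,l,v\})\quad\text{and}\quad\chi(\{i+1,\dots,l,v\}).$$
These are $2l+3$ generators. They are algebraically independent, because the degree is finite. The second polynomial has degree at least two and independent coefficients, so it has no root in $K$.

However, $v$ lies on no cycle within $\{i+1,\dots,l,v\}$. Hence $L_{vv}$ is a root of this polynomial. Thus $L_{vv}\notin K$, and the degree exceeds one. ∎

## 7 Conclusion and perspectives

The unbranched chain is not the only model whose $2N-1$ rates are rational functions of its phase-type distribution. The conjecture of [9] holds for inductively strongly connected models, but fails in general for every $N\ge6776$. Since every directed graph occurs inside a model of degree one, these models cannot be characterized by forbidden induced subgraphs.

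We do not claim that $6776$ is minimal. Most of the states come from the repeated doubling in the funnel, and a more economical way to observe the channels would give smaller examples. The least $N$ for which the conjecture fails remains open, as does a complete classification of the models of degree one.

## References

[1] C. Bortner, E. Gross, N. Meshkat, A. Shiu, S. Sullivant. Identifiability of linear compartmental tree models and a general formula for input-output equations. *Adv. Appl. Math.* 146 (2023), 102490.

[2] C. Cobelli, A. Lepschy, G. Romanin Jacur. Identifiability results on some constrained compartmental systems. *Math. Biosci.* 47 (1979), 173–195.

[3] E. Gross, N. Meshkat, A. Shiu. Identifiability of linear compartmental models: the singular locus. *Adv. Appl. Math.* 133 (2022). arXiv:1709.10013.

[4] R. E. Kalman. Mathematical description of linear dynamical systems. *J. SIAM Control Ser. A* 1 (1963), 152–192.

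[5] C.-T. Lin. Structural controllability. *IEEE Trans. Automat. Control* 19 (1974), 201–208.

[6] N. Meshkat, A. Shiu. Structural identifiability of compartmental models: recent progress and future directions. arXiv:2507.04496.

[7] N. Meshkat, S. Sullivant. Identifiable reparametrizations of linear compartment models. *J. Symbolic Comput.* 63 (2014), 46–67.

[8] C. A. O'Cinneide. On non-uniqueness of representations of phase-type distributions. *Stochastic Models* 5 (1989), 247–259.

[9] O. Radulescu, D. Grigoriev, M. Seiss, M. Douaihy, M. Lagha, E. Bertrand. Identifying Markov chain models from time-to-event data: an algebraic approach. arXiv:2311.03593.
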